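\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{The Sharp Ratio of Exponents in an Inequality\\ for I.I.D. Sums and Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that real i.i.d. random variables $X,Y$ satisfy, for every $\beta>0$,
$$
 \|X-Y\|_\beta\le \|X+Y\|_{\kappa\beta},\qquad
 \kappa=\frac{\log(2+\sqrt2)}{\log(1+\sqrt2)}=1.3932\ldots,
$$
and that no smaller $\kappa$ serves for all $\beta$. For sufficiently large $\beta$, the least
exponent that can stand on the right is determined by a two-point distribution. It equals
$\kappa\beta-0.1243\ldots+o(1)$ as $\beta\to\infty$. An example shows that random vectors in
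high-dimensional Euclidean spaces do not obey the inequality with the same $\kappa$.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be independent copies of a real random variable, and write
$\|Z\|_\alpha=(\E|Z|^\alpha)^{1/\alpha}$. The inequality
\begin{equation}\label{e1}
 \|X-Y\|_\alpha\le\|X+Y\|_\alpha,\qquad 0<\alpha\le2,
\end{equation}
is due to Buja, Logan, Reeds and Shepp \cite{BLRS}, who proved it for Euclidean random vectors
as well. Lifshits and Tyurin \cite{LT} derived it from the existence of bifractional Brownian
motion. They also observed that it holds for $\alpha=\infty$, and gave two-point
counterexamples for every $\alpha\in(2,\infty)$. Thus two true statements are separated by a
half-line of false ones. Can they be joined by allowing the exponents to differ? In other
words, given $\beta>2$, how large must $\alpha$ be in order that
\begin{equation}\label{e2}
 \|X-Y\|_\beta\le\|X+Y\|_\alpha\qquad\text{for all real i.i.d. }X,Y\,?
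\end{equation}

Later work went in other directions. Inequality (\ref{e1}) was extended to negative definite
functions in \cite{LST}, and two-dimensional norms are treated in \cite{Pi}. Li and Madiman
\cite{LM} obtained moment comparisons with multiplicative constants from small ball
estimates. A theorem of Naor and Oleszkiewicz \cite[Theorem 1.2]{NO}, applied to $X$ and $-Y$,
gives (\ref{e1}) for $\alpha>2$ with an extra factor $2^{1-2/\alpha}$. We have not found
(\ref{e2}) in the literature.

It is easy to see that $\alpha=2\beta$ is enough. Indeed,
$\|X-Y\|_\beta\le2^{1-1/\beta}\|X\|_\beta$ by interpolation between $2$ and $\infty$, whereas
$\E|X+Y|^{2\beta}\ge\E(4XY)_+^\beta\ge\frac12(\E|2X|^\beta)^2$. In this note we prove that the
best ratio $\alpha/\beta$ valid for all $\beta$ is the number $\kappa$ defined by
$(1+\sqrt2)^\kappa=2+\sqrt2$. We locate the least admissible $\alpha$ to within $0.79$ for
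every $\beta>2$, and to within $o(1)$ as $\beta\to\infty$.

Two ideas are borrowed. As in \cite{BLRS,LT}, we integrate a positive definite kernel against
the law of $(X,Y)$. Our kernel is not itself a covariance, and the work lies in finding a
covariance below it. For the lower bound we use the two-point family of \cite{LT} with a
different choice of parameters.

\section{Main result}

Throughout the note,
\[
 s_0=\log(1+\sqrt2),\qquad \lambda=\frac{\log\sqrt2}{s_0}=0.3932198\ldots,\qquad \kappa=1+\lambda .
\]
Thus $\sinh s_0=1$ and $\cosh s_0=\sqrt2=e^{\lambda s_0}$.

\begin{theorem}\label{t1}
{\rm(i)} For every $\beta>0$ and all real i.i.d. random variables $X,Y$,
\[
 \|X-Y\|_\beta\le\|X+Y\|_{\kappa\beta}.
\]
{\rm(ii)} If $\beta>2$ and $0<\alpha\le2+\kappa(\beta-2)$, then $(\ref{e2})$ is false. In
particular, {\rm(i)} fails for large $\beta$ when $\kappa$ is replaced by a smaller number.
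\end{theorem}

For a pair of exponents $\alpha\ge\beta$ we always write
\[
 k=\frac\alpha\beta,\qquad \ell=k-1,\qquad \delta=\frac{1-\ell}{1+\ell}.
\]
We start with the example, since it explains the value of $\kappa$.

\begin{proof}[Proof of Theorem \ref{t1}{\rm(ii)}]
Take $M=3+2\sqrt2=e^{2s_0}$, so that $M-1=2\sqrt M$ and $M+1=2\sqrt{2M}$. For
$\alpha\ge\beta\ge2$ let
\[
 \P(X=1)=p,\qquad \P(X=-M)=q=1-p,\qquad q/p=M^{-\alpha/2}.
\]
Then $\E|X+Y|^\alpha=4pq(2\sqrt M)^\alpha$ and $\E|X-Y|^\beta=2pq(2\sqrt{2M})^\beta$. Since
$p\ge M/(M+1)$, we have $2pq=2p^2e^{-\alpha s_0}>e^{-\alpha s_0}$. Hence
\begin{equation}\label{ex}
 \left(\frac{\|X-Y\|_\beta}{\|X+Y\|_\alpha}\right)^\alpha=(2pq)^\ell\,2^{\alpha/2-1}
 \ge\exp\big\{s_0\big(\lambda(\alpha-2)-\ell\alpha\big)\big\}.
\end{equation}
If $\beta>2$ and $\alpha=2+\kappa(\beta-2)$, then $k>1$ and $\ell\alpha=\lambda(\alpha-2k)$, so
the right side exceeds $1$. The same $X$ violates (\ref{e2}) for all smaller $\alpha$.
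\end{proof}

To prove (i) we need three lemmas. Assume $1<k<2$ and consider the kernel
\[
 K(x,y)=|x+y|^\alpha+\ell-k|x-y|^\beta .
\]
For $0<|x|\le|y|$ we use the variables
\[
 U=|2x|^{\alpha/2},\quad V=|2y|^{\alpha/2},\quad s=\tfrac12\log|y/x|,
\]
\[
 T=\sinh^\alpha s,\quad Q=e^{-\alpha s}=U/V,\quad \rho=e^{-\ell s}\cosh s .
\]
All of them are functions of $U>0$ and $s\ge0$. The numbers $|y|+|x|$ and $|y|-|x|$ equal
$(UV)^{1/\alpha}\cosh s$ and $(UV)^{1/\alpha}\sinh s$. Therefore
\[
 K(x,y)=\begin{cases}\ell+UV-DV,& xy>0,\\ \ell-NV,& xy<0,\end{cases}
\]
where
\[
 D=k\,(e^{-\ell s}\sinh s)^\beta\, U^\delta-(\cosh^\alpha s-1)\,U,\qquad
 N=k\rho^\beta U^\delta-TU .
\]

\begin{lemma}\label{l1}
Let $c>0$ and $d\ge0$ satisfy $c^2/\ell+d^2=1$. Let $m:(0,\infty)\to[0,c/2]$ be a Borel
function and put $\zeta=1-2m/c$. Suppose that for all $U>0$, $s\ge0$,
\begin{align}
 D&\le m(U),\label{cD}\\
 N&\le c-m(U)+dU+(c-m(V))\,Q+\frac{\ell(1-d)(1+\zeta(U)\zeta(V))}{2V}.\label{cN}
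\end{align}
Then $(\ref{e2})$ holds.
\end{lemma}

\begin{proof}
For $x\ne0$ and $U=|2x|^{\alpha/2}$ define
\[
 f(x)=\sqrt{\tfrac{\ell(1+d)}2}-\sqrt{\tfrac{1-d}2}\;U,\qquad
 g(x)=\sgn(x)\Big(\sqrt{\tfrac{\ell(1-d)}2}\;\zeta(U)+\sqrt{\tfrac{1+d}2}\;U\Big).
\]
The covariance $f(x)f(y)+g(x)g(y)$ equals
\begin{align*}
 &\ell+UV-m(U)V-m(V)U-\tfrac12\ell(1-d)\big(1-\zeta(U)\zeta(V)\big) &&\text{if }xy>0,\\
 &\ell-dUV-(c-m(U))V-(c-m(V))U-\tfrac12\ell(1-d)\big(1+\zeta(U)\zeta(V)\big) &&\text{if }xy<0.
\end{align*}
By (\ref{cD}) and (\ref{cN}) it does not exceed $K(x,y)$. So, if $\E|X|^\alpha<\infty$ and
$\P(X=0)=0$, then
\[
 \E K(X,Y)\ge(\E f(X))^2+(\E g(X))^2\ge0 .
\]
After scaling $X$ so that $\|X+Y\|_\alpha=1$, this reads $\E|X-Y|^\beta\le1$. An atom at zero
is removed by an arbitrarily small shift of $X$. If $\E|X|^\alpha=\infty$, the right side of
(\ref{e2}) is infinite.
\end{proof}

In the next two lemmas $\beta\ge2$ and $\alpha=\kappa\beta$, so that $\ell=\lambda$, and
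\begin{equation}\label{m}
 m(U)=\tfrac14\big(1-\sqrt U\,\big)_+^2 .
\end{equation}

\begin{lemma}\label{l2}
For all $U>0$ and $s\ge0$ one has $D\le m(U)$.
\end{lemma}

\begin{proof}
We may assume $s>0$. Put $r=\beta/2\ge1$ and define $s'$ by $\sinh s'=\sinh^r s$. From
$e^{rs}=(2\sinh s+e^{-s})^r\ge2\sinh^rs+e^{-rs}$ we get $s'\le rs$. Consequently,
\[
 (e^{-\lambda s}\sinh s)^\beta\le(e^{-\lambda s'}\sinh s')^2,\qquad
 \cosh^\alpha s=(1+\sinh^2s)^{\kappa r}\ge\cosh^{2\kappa}s' .
\]
As $\delta$ does not depend on $\beta$, it suffices to treat $\beta=2$.

Put $t=\tanh s\in(0,1)$, $\omega=(1-t)^{\kappa/2}$ and $z=\sqrt U/\omega$. For $\beta=2$,
\[
 (1+t)^\kappa D=\kappa t^2z^{2\delta}-\big(1-(1-t^2)^\kappa\big)z^2 .
\]
Since $0<2\delta<1$, we have $\kappa z^{2\delta}\le a_0+a_1z$ with $a_0=3\lambda-1$ and
$a_1=2-2\lambda$. Note that $a_0+a_1=\kappa$. The bound $(1-u)^\lambda\le1-\lambda u$ gives
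\begin{equation}\label{bern}
 1-(1-u)^\kappa\ge u(\kappa-\lambda u),\qquad 0\le u\le1 .
\end{equation}
Thus, with $a_2=\kappa-\lambda t^2$,
\[
 (1+t)^\kappa D\le t^2B(z),\qquad B(z)=a_0+a_1z-a_2z^2 .
\]
Set
\begin{align*}
 A&=-\omega^2B(1/\omega)=a_1(1-\omega)+a_0(1-\omega^2)-\lambda t^2,\\
 \Delta&=a_1^2+4a_0a_2=16\lambda^2-4a_0\lambda t^2 .
\end{align*}
The Taylor coefficients of $1-\omega$ in $t$ are nonnegative. Keeping the terms up to $t^4$ and
applying (\ref{bern}) to $1-\omega^2$, we find
\[
 A/t\ge1.095-0.336\,t+0.055\,t^2+0.032\,t^3\ge0.846,
\]
because the cubic decreases on $[0,1]$. Next, the logarithmic derivative of
$t\Delta(1+t)^{-\kappa}$ is
\[
 \frac{1-\lambda t}{t(1+t)}-\frac{8a_0\lambda t}{\Delta}\ge0.30-0.26>0,
\]
and the value of this function at $t=1$ is less than $0.835$. Hence $A>0$ and
$t^2\Delta\le(1+t)^\kappa A$.

The function $B$ is concave and $B(0)>0>B(1/\omega)$. So $D\le0$ when $\sqrt U=\omega z\ge1$.
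For $U<1$ we use the identity
\[
 \Delta(1-\omega z)^2-4AB(z)=\big(a_1+2a_0\omega-(2a_2-a_1\omega)z\big)^2,
\]
which yields
\[
 D\le\frac{t^2\Delta}{4A(1+t)^\kappa}\,(1-\omega z)^2\le\tfrac14\big(1-\sqrt U\,\big)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{l3}
For all $U>0$ and $s\ge0$ one has
$N\le\frac12-m(U)+\frac35U+\big(\frac12-m(V)\big)Q$.
\end{lemma}

\begin{proof}
We distinguish the seven cases listed in the following table. Its last three columns are
explained below.
\begin{center}\small
\begin{tabular}{l|ccc|cc|cc|r}
 range of $s$ & $a$ & $b$ & $c_1$ & $\theta$ & $\varphi$ & $h$(left) & $h$(right) & $J$\\ \hline
 $[0,0.43]$, $U\le1/4$ & $0$ & $1.175$ & $1/4$ & $0$ & $3\lambda-1$ & $0$ & $0.0020$ & $0.020$\\
 $[0,0.43]$, $U\ge1/4$ & $0$ & $1.09$ & $7/16$ & $0$ & $3\lambda-1$ & $0$ & $0.0020$ & $0.029$\\
 $[0.43,0.6]$ & $0.124$ & $0.92$ & $1/4$ & $0.065$ & $0.06$ & $0.0006$ & $0.0004$ & $0.012$\\
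 $[0.6,0.75]$ & $0.1625$ & $0.85$ & $1/4$ & $0.12$ & $0.017$ & $0.0014$ & $0.0004$ & $0.011$\\
 $[0.75,s_0]$ & $0.1625$ & $0.85$ & $1/4$ & $0.185$ & $0$ & $0.0004$ & $0$ & $0.023$\\
 $[s_0,1.7]$ & $0.236$ & $0.64$ & $1/4$ & $0.385$ & $0$ & $0$ & $0.0033$ & $0.037$\\
 $[1.7,\infty)$ & $0.25$ & $0.5$ & $1/4$ & $1-\lambda$ & $0$ & $0.2191$ & $0.2725$ & $-0.599$
\end{tabular}
\end{center}
In each case $\frac12-m(V)\ge c_1$; in the second row this uses $V\ge U$. Also
\[
 \tfrac12-m(U)+\tfrac35U\ \ge\ \tfrac14+\tfrac12\sqrt U+\tfrac7{20}U\ \ge\ a+b\sqrt U .
\]
In the first row the last inequality holds because $\frac1{4z}+\frac12+\frac7{20}z$ decreases
to $1.175$ on $(0,\frac12]$. In the other rows it holds for all $U$, because
$(b-\frac12)^2\le\frac75(\frac14-a)$. It remains to prove
\begin{equation}\label{goal}
 \kappa\rho^\beta U^\delta\le TU+c_1Q+a+b\sqrt U .
\end{equation}

Put $\mu=3\lambda-1+\theta-\varphi$ and $\nu=2(1-\lambda-\theta)$. In every row the weights
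$\theta,\varphi,\mu,\nu$ are nonnegative and add up to $\kappa$. Omitting terms with zero
weight, define
\begin{align*}
 J&=\theta\log\frac1\theta+\varphi\log\frac{c_1}\varphi+\mu\log\frac a\mu+\nu\log\frac b\nu,\\
 h(s)&=\theta\log\sinh s+(\lambda-\varphi)s-\log\cosh s .
\end{align*}
By the weighted AM--GM inequality, the right side of (\ref{goal}) is at least
\[
 \kappa\big(e^J\,T^\theta Q^\varphi U^{1-\lambda}\big)^{1/\kappa}
 =\kappa\rho^\beta U^\delta\exp\frac{J+\alpha h(s)}\kappa .
\]
The function $h$ is concave, so on each interval it is bounded below by the smaller of its two
endpoint values. The table gives these values and $J$, rounded down. The zero values of $h$,
at $0$ and $s_0$, are exact, and $h(\infty)=\lambda\log2$ in the last row. The other values of
$h$ follow from
\begin{center}\small
\begin{tabular}{c|rrrr}
 $s$ & $0.43$ & $0.6$ & $0.75$ & $1.7$\\ \hline
 $\log\sinh s$ & $-0.81334$ & $-0.45153$ & $-0.19563$ & $0.97291$\\
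 $\lambda s-\log\cosh s$ & $0.07935$ & $0.06580$ & $0.03665$ & $-0.37121$
\end{tabular}
\end{center}
where the errors are below $10^{-5}$. In the first six rows $J>0$ and $h\ge0$. In the last
one, $\alpha h\ge2\kappa\cdot0.2191>0.61>-J$. This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}{\rm(i)}]
For $\beta\le2$ the claim follows from (\ref{e1}). For $\beta\ge2$ apply Lemma \ref{l1} with
$c=\frac12$, $d=(1-\frac1{4\lambda})^{1/2}>\frac35$ and $m$ given by (\ref{m}). Conditions
(\ref{cD}) and (\ref{cN}) hold by Lemmas \ref{l2} and \ref{l3}.
\end{proof}

\section{Further extensions and counterexamples}

Letting $\beta\to\infty$ in Theorem \ref{t1}(i) recovers the case $\alpha=\infty$ of
(\ref{e1}). The theorem also gives the exact cost of using a smaller ratio of exponents.

\begin{corollary}
Let $1\le k\le\kappa$. For every $\beta>0$ and all real i.i.d. $X,Y$,
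\[
 \|X-Y\|_\beta\le\frac{2+\sqrt2}{(1+\sqrt2)^k}\,\|X+Y\|_{k\beta},
\]
and no smaller constant independent of $\beta$ is possible.
\end{corollary}

\begin{proof}
The constant equals $e^{(\kappa-k)s_0}$. Its optimality follows from (\ref{ex}) as
$\beta\to\infty$. Put $\alpha=k\beta$. If $\alpha\ge2$, then
\[
 |x-y|^\alpha\le2^{\alpha/2-1}\big(|x+y|^\alpha-\sgn(xy)\,|4xy|^{\alpha/2}\big),
\]
by convexity of $u\mapsto u^{\alpha/2}$ when $xy<0$ and by its superadditivity when $xy\ge0$.
The expectation of the subtracted term is a square, so $\|X-Y\|_\alpha\le\sqrt2\,\|X+Y\|_\alpha$.
For $\alpha\le2$ the latter bound follows from (\ref{e1}). With $\eta=(\kappa-k)/\lambda$,
H\"older's inequality and Theorem \ref{t1} give
\[
 \|X-Y\|_\beta\le\|X-Y\|_{\alpha/\kappa}^{1-\eta}\,\|X-Y\|_\alpha^{\eta}
 \le2^{\eta/2}\|X+Y\|_\alpha=e^{(\kappa-k)s_0}\|X+Y\|_\alpha.\qedhere
\]
\end{proof}

Unlike (\ref{e1}), Theorem \ref{t1}(i) does not carry over to Euclidean spaces of arbitrary
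dimension. Let $e_0,\dots,e_n$ be orthonormal and let $I$ be uniform on $\{1,\dots,n\}$. Fix
$k\ge1$ and put $\alpha=k\beta$, $q=5^{-\alpha/2}$, $p=1-q$. Independently of $I$, choose
\[
 X=2e_0+e_I\ \text{ with probability }p,\qquad X=-10e_0+5e_I\ \text{ with probability }q .
\]
As $n\to\infty$, the indices of $X$ and of its independent copy $Y$ differ with probability
tending to one. Hence
\begin{align*}
 \lim_{n}\E|X+Y|^\alpha&=p^2\,18^{\alpha/2}+2pq\,90^{\alpha/2}+q^2\,450^{\alpha/2}\le4\cdot18^{\alpha/2},\\
 \lim_{n}\E|X-Y|^\beta&\ge2pq\,170^{\beta/2}.
\end{align*}
The limit of $\|X-Y\|_\beta^2/\|X+Y\|_\alpha^2$ is therefore at least
$(2p)^{2/\beta}4^{-2/\alpha}\cdot\frac{85}9\,5^{-k}$. This exceeds $1$ for large $\beta$ whenever
$k<\log_5\frac{85}9=1.3951\ldots$, and in particular for $k=\kappa$.
\bigskip

We return to real variables. Let $\alpha_*(\beta)$ be the infimum of those $\alpha$ for which
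(\ref{e2}) holds. By Theorem \ref{t1},
\[
 \kappa\beta-2\lambda\le\alpha_*(\beta)\le\kappa\beta,\qquad\beta>2 .
\]
For large $\beta$ the parameters in Lemma \ref{l1} can be chosen so that nothing is lost. Put
\[
 \theta_2=\frac12-\frac\lambda{\sqrt2},\qquad \theta_1=\frac{1-\lambda-\theta_2}2,\qquad
 \theta_3=\frac{1+\lambda-\theta_2}2,
\]
so that $(\theta_1,\theta_2,\theta_3)\approx(0.1924,\,0.2220,\,0.5856)$, and let
\[
 \tau_0=-\frac{\theta_1\log\theta_1+\theta_2\log\theta_2+\theta_3\log(4\theta_3)}{\log(2+\sqrt2)}
 =0.1243\ldots
\]

\begin{theorem}\label{t2}
As $\beta\to\infty$,
\[
 \alpha_*(\beta)=\kappa\beta-\tau_0+o(1).
\]
For all sufficiently large $\beta$, inequality $(\ref{e2})$ holds with $\alpha=\alpha_*(\beta)$,
and it is an equality for a random variable taking exactly two values. The ratio of these
values tends to $-(3+2\sqrt2)$.
\end{theorem}

\begin{proof}
{\it Step 1. A limit problem.} Let $\alpha=\kappa\beta-\tau$ with $\tau\in[0,1]$, so that
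$\ell=\lambda-\tau/\beta$. Define a smooth function $\psi$ by
$\psi(\log\sinh s)=\log\cosh s-\lambda s$. Then $\psi(0)=0$, $\psi'(0)=\theta_2$ and
\begin{equation}\label{rho}
 \rho^\beta=\exp\big\{\tau s+\beta\,\psi(\alpha^{-1}\log T)\big\}.
\end{equation}
We use $U$ and $W=TU$ as coordinates in $(0,\infty)^2$. Below, convergence of functions of
$(U,W)$ means convergence in $C^2$ on compact sets. As $\beta\to\infty$, uniformly in $\tau$, we
have $s\to s_0$, $1/V=e^{-\alpha s}/U\to0$ and, by (\ref{rho}),
\[
 N\to N_\tau=\kappa\,e^{\tau s_0}\,U^{2\theta_1/\kappa}\,W^{\theta_2/\kappa}-W .
\]
The two exponents are positive and their sum is less than $1$. So $N_\tau$ has a negative
definite Hessian.

Put $R=\sqrt{K(x,x)K(y,y)}=\sqrt{(\ell+U^2)(\ell+V^2)}$. For $xy<0$ consider
\[
 \Phi=-\frac{K(x,y)+R}V=N-\frac{\ell+R}V\ \longrightarrow\ \Phi_\tau=N_\tau-\sqrt{\lambda+U^2}.
\]
Since $\theta_2+2\theta_3=\kappa$ and $\lambda+\theta_1=\theta_3$, two applications of the
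AM--GM inequality give
\[
 \left(\frac{W+\sqrt{\lambda+U^2}}\kappa\right)^{\kappa}
 \ge\Big(\frac W{\theta_2}\Big)^{\theta_2}\Big(\frac{\lambda+U^2}{4\theta_3^2}\Big)^{\theta_3}
 \ge\frac{U^{2\theta_1}W^{\theta_2}}{\theta_1^{\theta_1}\theta_2^{\theta_2}(4\theta_3)^{\theta_3}}
 =e^{\kappa\tau_0s_0}\,U^{2\theta_1}W^{\theta_2}.
\]
Equality holds throughout exactly at the point
$\xi_*=\big(\sqrt{\theta_1},\,\theta_2/(2\sqrt{\theta_3})\big)$. Thus $\Phi_{\tau_0}$ vanishes
at $\xi_*$ and is negative elsewhere.
\medskip

{\it Step 2. The extremal distribution.} Fix a closed disc $\Omega\subset(0,\infty)^2$ centered
at $\xi_*$. The number $\max_\Omega\Phi_\tau$ has the sign of $\tau-\tau_0$, and
$\max_\Omega\Phi$ is continuous in $\tau$. So for large $\beta$ we can choose
$\tau=\tau(\beta)\to\tau_0$ with $\max_\Omega\Phi=0$. The maximum is attained at a point
$\xi_\beta\to\xi_*$. From now on $\alpha=\kappa\beta-\tau(\beta)$.

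Let $x>0>y$ correspond to $\xi_\beta$. Then $y/x\to-e^{2s_0}=-(3+2\sqrt2)$ and
$K(x,y)=-\sqrt{K(x,x)K(y,y)}$. Let $X$ take the values $x,y$ with probabilities proportional to
$K(x,x)^{-1/2}$ and $K(y,y)^{-1/2}$. Then $\E K(X,Y)=0$, whence
\[
 k\,\|X-Y\|_\beta^\beta=\|X+Y\|_\alpha^{k\beta}+k-1\ge k\,\|X+Y\|_\alpha^\beta .
\]
As $|X+Y|$ is not constant, (\ref{e2}) fails for every exponent smaller than $\alpha$. The
theorem will follow once we verify the hypotheses of Lemma \ref{l1} for $\alpha$ itself.
\medskip

{\it Step 3. The choice of $c$ and $d$.} Let $c$ and $d$ be the values of $\ell(U+V)/R$ and
$(UV-\ell)/R$ at $\xi_\beta$. Then
\[
 c\to c_*=\lambda/\sqrt{\theta_3},\qquad d\to d_*=\sqrt{\theta_1/\theta_3}.
\]
Since $R^2=\ell(U+V)^2+(UV-\ell)^2$, we have $c^2/\ell+d^2=1$. Set
\[
 \Psi=N-c-dU-cQ-\frac{\ell(1-d)}V .
\]
By the Cauchy--Schwarz inequality,
\[
 \Psi-\Phi=\frac{R-c(U+V)-d(UV-\ell)}V\ge0,
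\]
with equality at $\xi_\beta$. Both $\Phi$ and $\Psi-\Phi$ thus have a local extremum with value
zero at $\xi_\beta$. Hence $\Psi$ and its gradient vanish there. Moreover,
$\Psi\to\Psi_*=N_{\tau_0}-c_*-d_*U$, so $\Psi$ is concave on $\Omega$ for large $\beta$. We
conclude that
\begin{equation}\label{psi}
 \Psi\le0\ \text{ on }\Omega\ \text{ for large }\beta,\qquad
 \Psi_*<0\ \text{ on }(0,\infty)^2\setminus\{\xi_*\}.
\end{equation}

{\it Step 4. Condition $(\ref{cD})$.} Put $\varepsilon=(k\,2^{-\ell\beta})^{1/(1-\delta)}\to0$ and
$m=\varepsilon\,{\bf 1}_{(0,\varepsilon)}$. Let $H=\cosh^\alpha s-1$. From $e^s\ge2\sinh s$ we get
\[
 D\le\varepsilon^{1-\delta}\,T^\delta U^\delta-HU .
\]
For large $\beta$ we have $2\le\alpha\delta\le\alpha$, so $H\ge\max(T,\sinh^2s)\ge T^\delta$.
Hence $D\le0$ when $U\ge\varepsilon$. For every $U$, the bound $H\ge T$ gives
$D\le\varepsilon^{1-\delta}(HU)^\delta-HU\le\varepsilon$. Thus (\ref{cD}) holds.
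\medskip

{\it Step 5. Condition $(\ref{cN})$.} Suppose that along a sequence $\beta\to\infty$ this
condition fails at some points $(U,s)$. At these points
\begin{equation}\label{f1}
 k\rho^\beta U^\delta>(T+d)\,U+(c-\varepsilon)(1+Q).
\end{equation}
The AM--GM inequality with weights $1-\ell$ and $2\ell$ eliminates $U$ and gives
\begin{equation}\label{f2}
 \rho^\alpha>\Big(\frac{T+d}{1-\ell}\Big)^{1-\ell}\Big(\frac{(c-\varepsilon)(1+Q)}{2\ell}\Big)^{2\ell}
 \ge C\max(1,T)^{1-\ell},
\end{equation}
with $C>0$ independent of $\beta$. Pass to a subsequence on which $s\to s_\infty\in[0,\infty]$
and $Q\to Q_\infty\in[0,1]$. Taking roots of order $\alpha$ in (\ref{f2}), we see that the
function
\[
 s\mapsto e^{-\lambda s}\cosh s\,\big/\max(1,\sinh s)^{1-\lambda}
\]
is at least $1$ at $s_\infty$. This function equals $1$ at $0$ and $s_0$, and it is strictly
log-convex between them. On $[s_0,\infty]$ it equals
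$2^{-\lambda}(1+e^{-2s})(1-e^{-2s})^{\lambda-1}$, which decreases strictly. Therefore $s_\infty$
is $0$ or $s_0$.

If $s_\infty=0$, then $T\to0$ and $\rho^\alpha=Q^{\lambda+o(1)}\to Q_\infty^\lambda$. So
(\ref{f2}) gives
\[
 Q_\infty^\lambda\ge\Big(\frac{d_*}{1-\lambda}\Big)^{1-\lambda}\Big(\frac{c_*}\lambda\Big)^{2\lambda}
 \Big(\frac{1+Q_\infty}2\Big)^{2\lambda}\ge1.19\,\Big(\frac{1+Q_\infty}2\Big)^{2\lambda},
\]
which is impossible.

If $s_\infty=s_0$, then $\rho^\alpha=e^{k\tau s}\,T^{\theta_2+o(1)}$ by (\ref{rho}). Since
$0<\theta_2<1-\lambda$, inequality (\ref{f2}) confines $T$ to a compact subset of $(0,\infty)$.
Then (\ref{f1}) does the same for $U$. Eventually $m(U)=m(V)=0$, and the failure of (\ref{cN})
means that $\Psi(U,W)>0$. By the second part of (\ref{psi}), the points $(U,W)$ converge to
$\xi_*$. This contradicts the first part of (\ref{psi}).

Hence (\ref{cN}) holds for all large $\beta$, and Lemma \ref{l1} applies.
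\end{proof}

The proof of Theorem \ref{t2} does not say how large $\beta$ must be. We do not know whether
two-point distributions determine $\alpha_*(\beta)$ for every $\beta>2$.

\end{document}
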